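# Limits of the Bridge between KL-Divergence and Integral Probability Metrics: Maximum Likelihood Learns What No IPM Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can be fitted by maximum likelihood, which minimizes the Kullback–Leibler (KL) divergence, or by minimizing an integral probability metric (IPM). We ask whether the second principle can match the first when the discriminator class is chosen freely. We construct a model on which maximum likelihood returns the true distribution with probability at least $1-2e^{-cn}$, while every minimum IPM estimator has constant worst-case error in total variation at every large sample size $n$. The discriminators may depend on the model and on $n$, and the generator may carry any penalty. In the $3\times3$ latent class model, every IPM needs quadratically more samples than maximum likelihood in Hellinger loss. For regular parametric models we find a sharp threshold. An IPM whose empirical error is $O(n^{-1/2})$ can be asymptotically efficient only if the scores satisfy a cyclic determinant inequality, which fails for a two-component Gaussian mixture. Yet for any $\omega_n\to\infty$ there is a single IPM, with empirical error $O(\omega_n n^{-1/2})$, that is efficient in all smooth models of diffuse distributions.

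## 1 Introduction

Two families of divergences dominate the fitting of probability models. The KL-divergence leads to the maximum likelihood estimator (MLE). The IPMs (Müller, 1997) lead to minimum distance estimators, among them those of Wolfowitz (1957) and Yatracos (1985), the Wasserstein generative adversarial network (GAN; Arjovsky et al., 2017), and estimators based on the maximum mean discrepancy (MMD; Briol et al., 2019).

Several constructions interpolate between the two families (Glaser et al., 2021; Birrell et al., 2022). Kato, Imaizumi and Minami (2022) obtain both as maximal likelihoods of a density ratio. Their density ratio metric equals the KL-divergence under ordinary sampling and takes the form of an IPM under stratified sampling. This suggests that a well-chosen IPM could do the statistical work of the likelihood. However, their discriminators obey normalization constraints that involve the two distributions being compared, so the class changes with the candidate model. An IPM proper uses one class for all candidates.

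This paper asks whether one class can suffice. Weaknesses of particular classes are well known. A statement about all classes is harder, because discriminators can encode a great deal: for non-atomic models they can reproduce any estimator (Section 3.4).

Our results are the following.

- There is a model that the MLE learns exactly, with exponentially small error probability, and that no IPM learns, even with a penalty on the generator (Theorem 3.1). This is the main result.
- In a textbook latent class model, the best squared Hellinger rate over all IPMs is $n^{-1/2}$, against $n^{-1}$ for the MLE (Theorem 3.2).
- An IPM with root-$n$ empirical error can be efficient only if the model satisfies an explicit geometric condition (Theorem 4.2). If the rate is relaxed by any diverging factor, one IPM is efficient in all smooth models of diffuse distributions (Theorem 4.6).

Section 2 fixes the setting. Section 3 treats learnability, and Section 4 treats efficiency and reviews earlier work. The proofs of the theorems are in the appendices.

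## 2 Problem Setting of Minimum IPM Estimation

Let $\mathcal M$ be a set of distributions, and let $P_n$ be the empirical measure of $n$ independent draws from an unknown $P\in\mathcal M$. For a class $\mathcal F=-\mathcal F$ of measurable functions and a signed measure $\xi$ of total mass zero, put
$$\|\xi\|_{\mathcal F}=\sup_{f\in\mathcal F}\xi f .$$
The IPM between $P$ and $Q$ is $\|P-Q\|_{\mathcal F}$. We assume that it is finite on finitely supported distributions, and we call it a *metric* if it vanishes only for $P=Q$. A *minimum IPM estimator* minimizes $\|P_n-Q\|_{\mathcal F}$ over $Q\in\mathcal M$. More generally, we consider the criterion
$$\mathrm{crit}(Q)=\|P_n-Q\|_{\mathcal F}^{\,r}+\mathrm{pen}(Q),\qquad r\in[1,2], \tag{1}$$
where $\mathrm{pen}:\mathcal M\to(-\infty,\infty]$ is not identically infinite. This covers squared MMD, sieves within $\mathcal M$, and structural risk minimization. The triple $(\mathcal F,r,\mathrm{pen})$ is chosen before the data are seen.

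**Notation.** We write $\xi f=\int f\,d\xi$ and $[k]=\{1,\dots,k\}$. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The decreasing rearrangement of a vector $y$ is $y^\downarrow$. Suprema and estimators are assumed measurable.

## 3 Learnability under the KL-Divergence and the IPMs

### 3.1 Recap: Guarantees for Minimum IPM Estimation

By the triangle inequality, a minimum IPM estimator satisfies $\|\hat P-P\|_{\mathcal F}\le2\|P_n-P\|_{\mathcal F}$. Yatracos (1985) takes for $\mathcal F$ the indicators of the sets $\{p>q\}$, where $p$ and $q$ range over the densities in a net of $\mathcal M$. This gives uniform consistency on every model that is totally bounded in total variation, including models on which the MLE fails (Devroye and Lugosi, 2001). One might therefore expect a suitable IPM to learn whatever the MLE learns.

### 3.2 A Model That No IPM Learns

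**Theorem 3.1.** *There are constants $c>0$ and $n_0$, and a countable family $\mathcal M$ of finitely supported distributions on a countable set, with the following properties.*

1. *Distinct members of $\mathcal M$ are at total variation distance at least $c$.*
2. *For every $n$ and every $P\in\mathcal M$, the MLE is unique and equals $P$ with probability at least $1-2e^{-cn}$.*
3. *For every $n\ge n_0$ and every criterion (1), there is $P\in\mathcal M$ such that, with probability at least $c$, some $Q\in\mathcal M\setminus\{P\}$ has $\mathrm{crit}(Q)\le\mathrm{crit}(P)$. If the IPM is a metric, the inequality is strict.*

Appendix A contains the proof. For a metric, every minimizer thus has error at least $c$ with probability at least $c$. For a pseudo-metric, ties must count as errors, since otherwise $\mathcal F=\{0\}$ would admit every estimator. No capacity or continuity condition is imposed on $\mathcal F$.

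Each member of $\mathcal M$ consists of a heavy *body* and a light *tag*, and one draw from each identifies the member. The weights of the body follow an exponential profile. Sampling moves the individual weights considerably but nearly preserves their sorted list. Hence, with constant probability, another member has a body that fits the sample much better than the true body does. Its tag is wrong, so its likelihood is zero. An IPM would have to reject it by magnifying differences between tags. However, the same points serve as tags and as bodies in all possible arrangements, so such an IPM magnifies the sampling noise of the bodies even more.

### 3.3 The Latent Class Model

A polynomial gap already appears on nine points. Let $\mathcal L$ be the set of mixtures of two product distributions on $[3]\times[3]$.

**Theorem 3.2.** *There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every IPM that is a metric, some $P\in\mathcal L$ has the following property. With probability at least $1/10$, every minimum IPM estimator over $\mathcal L$ satisfies*
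$$\mathrm{KL}(P\,\|\,\hat P)\ge H^2(P,\hat P)\ge c\,n^{-1/2}.$$
*Uniformly over $\mathcal L$, the minimum TV estimator has $\mathbb E H^2=O(n^{-1/2})$ and the MLE has $\mathbb E H^2\le32/n$.*

See Appendix B for the proof.

### 3.4 On the Role of Atoms

Theorem 3.1 has no analogue for non-atomic models on $\mathbb R^d$. Let $\hat P_S\in\mathcal M$ be any estimator, viewed as a function of the $n$-point sample set $S$. Let $\mathcal F$ consist of the functions
$$\pm\big(2n\,\mathbf 1_S+(\hat P_S(A)-\mathbf 1_A)\mathbf 1_{S^c}\big),\qquad |S|=n,\quad A\text{ Borel}.$$
For non-atomic $Q$, a set $S$ other than the sample contributes at most $2n-1$ to $\|P_n-Q\|_{\mathcal F}$. The sample itself contributes $2n+\mathrm{TV}(\hat P_S,Q)$. So $\hat P_S$ is the minimum IPM estimator.

This IPM memorizes the data, and $\|P_n-P\|_{\mathcal F}$ does not tend to zero. For continuous data, the meaningful question is therefore how small the empirical error can be for an IPM that matches the MLE.

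## 4 Efficiency of Minimum IPM Estimation

Let $\mathcal M=\{P_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ open, score $s_\theta$, and nonsingular information $I_\theta=P_\theta s_\theta s_\theta^\top$. We call $\hat\theta_n$ *efficient at $\theta$* if it has the usual expansion of the MLE under $P_\theta$:
$$\sqrt n(\hat\theta_n-\theta)=I_\theta^{-1}\sqrt n\,P_ns_\theta+o_P(1).$$
In this section $\mathcal F$ does not depend on $n$.

### 4.1 Root-$n$ IPMs

**Assumption 4.1.** The $P_\theta$ are mutually absolutely continuous and differentiable in quadratic mean, and $P_{\theta'}(|s_\theta||s_{\theta'}|)<\infty$ for all $\theta,\theta'$. The class $\mathcal F$ has an envelope $F$ with $\theta\mapsto P_\theta F^2$ locally bounded. For every $\theta$ and $u\neq0$,
$$\|(u^\top s_\theta)P_\theta\|_{\mathcal F}>0\qquad\text{and}\qquad \sup_n\sqrt n\,\mathbb E_\theta\|P_n-P_\theta\|_{\mathcal F}<\infty .$$

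The conditions on $\mathcal F$ hold, for example, for the Kolmogorov distance and for the MMD of a bounded characteristic kernel. Define the cross-information $J(\theta,\theta')=P_{\theta'}(s_\theta s_{\theta'}^\top)$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $\hat\theta_n$ minimize $\|P_n-P_\theta\|_{\mathcal F}$ up to $o_P(n^{-1/2})$. If $\hat\theta_n$ is efficient at $\theta_1,\dots,\theta_m$, then, with $\theta_{m+1}=\theta_1$,*
$$\prod_{i=1}^m|\det J(\theta_i,\theta_{i+1})|\le\prod_{i=1}^m\det I_{\theta_i}. \tag{2}$$

Inequality (2) does not involve $\mathcal F$, so one violating cycle excludes all root-$n$ IPMs. Full exponential families satisfy (2) with equality, and there moment matching is indeed efficient.

**Corollary 4.3.** *For $P_\theta=\frac12N(\theta,1)+\frac12N(-\theta,1)$, $\theta>0$, no IPM satisfying Assumption 4.1 gives an estimator that is efficient at every $\theta$.*

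With two or more parameters, (2) forces a differential equation on the model.

**Corollary 4.4.** *Let $\Theta$ be bounded. Suppose that the densities $p_\theta$ with respect to a probability measure are uniformly bounded away from zero, and that $\theta\mapsto p_\theta$ is $C^2$ into $L^\infty$. Put $T_a(\theta)=P_\theta\big(s_{\theta,a}\,s_\theta^\top I_\theta^{-1}s_\theta\big)$. If an IPM satisfying Assumption 4.1 gives an everywhere efficient estimator, then*
$$\partial_aT_b=\partial_bT_a\quad\text{for all }a,b. \tag{3}$$
*Failure of (3) is an open condition in the $C^2$ topology. Suppose that $p\ge2$ and that at some point, in coordinates with identity information, $s_1s_2$ is not an affine function of the score $s$. Then there are arbitrarily small perturbations of the model that violate (3).*

These three statements are proved in Appendix C.

### 4.2 A Universally Efficient IPM

The root-$n$ hypothesis of Theorem 4.2 cannot be relaxed. Let $\omega_n\uparrow\infty$ satisfy $\omega_1=1$ and $\omega_n\le1+\log n$, with $\omega_nn^{-1/4}$ nonincreasing. Every sequence tending to infinity eventually exceeds one of this type. Put $a_k=\omega_k/\sqrt k$ and $\gamma_k=1+\log k$, and let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel on $\mathbb R^d$.

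Let $\{\chi_{k,j}\}_{j\in\mathbb Z^d}$ be the partition of unity by tensor-product tent functions on the grid of mesh $e^{-k}$. For $S\in(\mathbb R^d)^k$, let $\varphi_S$ be the sum of those $\chi_{k,j}$ that are nonzero at some point of $S$. Define
$$\mathcal F_\omega=\Big\{\pm\Big(a_k\varphi_S+\frac{g}{8k}\Big):\ k\ge1,\ S\in(\mathbb R^d)^k,\ \|g\|_{\mathcal H}^2+\frac{\gamma_k}{k}\sum_{x\in S}g(x)^2\le1\Big\}.$$

**Assumption 4.5.** At the true parameter $\theta_0$, there are $\alpha>0$ and $\beta\in(0,1]$ such that:

- (a) $P_\theta-P_{\theta_0}-((\theta-\theta_0)^\top s_{\theta_0})P_{\theta_0}$ has total variation norm $O(|\theta-\theta_0|^{1+\beta})$;
- (b) weak convergence of $P_{\theta_j}$ to $P_{\theta_0}$ implies $\theta_j\to\theta_0$;
- (c) balls of radius $\rho$ have $P_\theta$-mass $O(\rho^\alpha)$, uniformly in the center and in $\theta$ near $\theta_0$.

Condition (c) allows bounded densities on $\mathbb R^d$ as well as on compact submanifolds.

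**Theorem 4.6.** *The IPM generated by $\mathcal F_\omega$ metrizes weak convergence, and*
$$\sup_P\mathbb E\|P_n-P\|_{\mathcal F_\omega}\le C_d\,\omega_n/\sqrt n .$$
*In every model satisfying Assumption 4.5, any $\hat\theta_n$ that minimizes $\|P_n-P_\theta\|_{\mathcal F_\omega}$ up to $n^{-2}$ is efficient at $\theta_0$.*

Appendix D gives the proof. The maximizing discriminator places small bumps on the sample. This ties $g$ to the empirical second moments and so supplies the optimal weighting. For the mixture of Corollary 4.3, efficiency is thus compatible with every empirical rate $\omega_n/\sqrt n$ but not with $1/\sqrt n$.

### 4.3 Related Work

**Discriminator design.** Arora et al. (2017) show that discriminators of bounded capacity are fooled by generators with small support. Bai et al. (2019) and Liang (2021) obtain guarantees by pairing the discriminators with the generators. Theorem 3.1 shows that a successful pairing need not exist, and we know of no earlier lower bound of this kind over all classes. Hellinger guarantees are available for criteria that are not IPMs (Baraud et al., 2017; Compton and Li, 2026). By Theorem 3.2, leaving the IPMs is necessary there.

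**Learnability.** Separations between learning principles are known in supervised learning (Shalev-Shwartz et al., 2010; Daniely and Shalev-Shwartz, 2014). The device of a small component that identifies a distribution appears in Ben-David et al. (2023). An identifying atom is easy for an IPM to detect, and our construction is designed to prevent such detection.

**Efficiency.** Briol et al. (2019) and Oates (2022) discuss how the kernel trades efficiency for robustness. Efficient alternatives to the MLE include minimum Hellinger distance (Beran, 1977), adversarial estimation with logistic loss (Kaji et al., 2023), and moment methods with estimated weights (Hansen, 1982; Carrasco and Florens, 2000). The last step of Appendix D follows the regularized weighting of Carrasco and Florens. What is new there is that one fixed norm produces the weights. Equation (3) is known in information geometry as the condition for $\alpha$-parallel priors to exist (Takeuchi and Amari, 2005).

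## 5 Conclusion

A fixed discriminator class cannot in general replace the likelihood. On discrete data it can lose learnability altogether. On smooth continuous models it can recover full efficiency, but in general only by giving up the root-$n$ empirical rate. Letting the discriminators depend on the distributions, as the density ratio metric does, is therefore a real gain in power.

The model of Theorem 3.1 is built for the purpose, and we make no computational claim for $\mathcal F_\omega$. Two questions remain open: whether Theorem 3.1 extends to soft penalties on the discriminator, and which strengthening of (2) is sufficient for efficiency.

## Appendix A. Proof of Theorem 3.1

Let $K$ be a large integer, fixed at the end, and let $n\ge n_0(K)$. Within the proof, $c$ and $C$ denote positive absolute constants that do not depend on $K$. Terms $o(1)$ refer to $n\to\infty$ with $K$ fixed. Put
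$$k=\lfloor n/K\rfloor,\qquad L=K^{1/4},\qquad \ell_i=1+\log(k/i)\quad(i\in[k]).$$

### A.1 The Model

For an integer $m\in[k,2k]$, define $v^m_i=1+\kappa_m\log(k/i)$, with $\kappa_m$ chosen so that $\sum_iv_i^m=n-m$. Since $\sum_i\log(k/i)=k-O(\log k)\le k$, we have $\kappa_m\in[K-3,K]$.

A *state* is a pair $s=(m,\pi)$, where $\pi$ is a permutation of $[k]$. Let $\mathcal S$ be the set of states and put $T=(\{0\}\cup\mathcal S)\times[k]$. For $y\in\mathbb R^k$, let $y^{[b]}\in\mathbb R^T$ be its copy on the block $\{b\}\times[k]$.

List all permutations of $T$ as $\lambda_1,\dots,\lambda_q$. The sample space is $W_n=\mathbb Z_{2q+1}\times T$, and $\{a\}\times T$ is called *column $a$*. For $x\in\mathbb R^T$ put $\iota_{a,j}x=\sum_{t\in T}x_t\delta_{(a,\lambda_j(t))}$. For an *edge* $e=(a,j)\in\mathbb Z_{2q+1}\times[q]$ and a state $s=(m,\pi)$, define
$$P_{e,s}=\frac1n\,\iota_{a,j}(\pi v^m)^{[0]}+\frac{m}{nk}\,\iota_{a+j,j}\mathbf 1^{[s]} .$$
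The two terms are the body and the tag. Let $\mathcal M_n$ be the finite set of these distributions, and let $\mathcal M=\bigcup_{n\ge n_0}\mathcal M_n$ on the disjoint union of the $W_n$.

For columns $a\ne b$, exactly one of $b-a$ and $a-b$ lies in $[q]$. So a body point and a tag point together determine the edge, and the tag point then determines the state. No other member charges both points. Body and tag each have mass at least $1/(2K)$, so a sample of any size $t$ contains both kinds of point with probability at least $1-2e^{-t/(2K)}$. This proves part 2.

Members on the same edge have disjoint tags. Of two members on different edges, each charges a column that the other does not. This proves part 1.

For part 3, assume first that $\|\cdot\|=\|\cdot\|_{\mathcal F}$ is a metric.

### A.2 The Averaged Norm

Write $\operatorname{avg}_e$ for the average over edges. For zero-sum $x\in\mathbb R^T$ define
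$$N(x)=\big(\operatorname{avg}_e\|\iota_{a,j}x\|^r\big)^{1/r}=\big(\operatorname{avg}_e\|\iota_{a+j,j}x\|^r\big)^{1/r}.$$
The two expressions agree because $(a,j)\mapsto(a+j,j)$ is a bijection. Thus the same norm governs bodies and tags. It is invariant under all permutations of $T$.

For $y\in\mathbb R^k$ put $|y|_N=N(y^{[b]}-y^{[b']})$, which does not depend on the choice of distinct blocks $b,b'$. Swapping $(b,i)$ with $(b',i)$ changes the sign of $y_i$. Hence $|\cdot|_N$ is a norm invariant under permutations and sign changes, and so it is monotone in each $|y_i|$. For zero-sum $y$,
$$N(y^{[b]})\le|y|_N\le2N(y^{[b]}). \tag{4}$$
The left inequality holds because $y^{[b]}$ is the average of $y^{[b]}-(\sigma y)^{[b']}$ over the permutations $\sigma$ of $[k]$.

### A.3 Estimates for the Counts

Fix a state $s=(m,\pi)$. For a sample of size $n$ from $P_{e,s}$, let $X,B\in\mathbb N^k$ be the body and tag counts, and put $M=\sum_iB_i\sim\mathrm{Bin}(n,m/n)$. Their law does not depend on $e$, and we use the same counts for all edges. Define
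$$G_0=\{k\le M\le2k\},\qquad G=G_0\cap\big\{|X_i^\downarrow-v_i^M|\le L\ell_i\text{ and }B_i^\downarrow\le L\ell_i\text{ for all }i\big\}.$$

**Lemma A.1.** *For large $K$, $\Pr(G_0\setminus G)\le32e^{-L}+o(1)$, uniformly in $s$.*

*Proof.* We have $\mathbb Ee^{B_i}\le e^{2(e-1)}<32$. So $\sum_ie^{B_i}\le ke^L$ with probability at least $1-32e^{-L}$. On that event $B_i^\downarrow\le L+\log(k/i)\le L\ell_i$.

On $G_0$ we have $|v_i^M-K\log(k/i)|\le3\ell_i$. It therefore suffices to show that, with probability $1-o(1)$,
$$|X_i^\downarrow-K\log(k/i)|\le C\ell_i\quad\text{for all }i. \tag{5}$$
We may take $\pi$ to be the identity. Compare the $n$ draws with Poisson numbers of draws of means $(1\pm1/K)n$. With probability $1-o(1)$ this gives $Y^-\le X\le Y^+$ coordinatewise, where each of $Y^\pm$ has independent coordinates and
$$Y_i^-\sim\mathrm{Poi}\big((K-4)\log(k/i)\big),\qquad Y_i^+\sim\mathrm{Poi}\big((K+1)\log(k'/i)\big),\qquad k'=ke^{2/(K+1)}.$$
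An exponential mixture of Poisson laws is geometric. So for integers $t\ge0$,
$$\int_0^z\Pr\big(\mathrm{Poi}(\kappa\log(z/x))\ge t\big)\,dx=ze^{-t/\bar\kappa},\qquad \bar\kappa=\frac1{\log(1+1/\kappa)}\in[\kappa,\kappa+1].$$
The integrand is nonincreasing in $x$. Put $\psi(y)=y-1+e^{-y}$.

For the upper bound, take $\kappa=K+1$ and $t_i=\lceil\bar\kappa\log(k'/i)+\ell_i\rceil$. The number of coordinates of $Y^+$ that are at least $t_i$ has mean at most $ie^{-\ell_i/\bar\kappa}$. By Chernoff's bound, it is at least $i$ with probability at most $\exp(-i\psi(\ell_i/\bar\kappa))$.

For the lower bound, take $\kappa=K-4$ and $t_i=\lfloor\bar\kappa\log(k/i)-\ell_i\rfloor$. There is nothing to prove if $t_i\le0$. Otherwise, one plus the number of coordinates of $Y^-$ that are at least $t_i$ has mean at least $ie^{\ell_i/\bar\kappa}$. It is at most $i$ with probability at most $\exp(-i\psi(-\ell_i/\bar\kappa))$.

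For fixed $i$, both probability bounds tend to zero because $\ell_i\to\infty$. They are dominated by the summable sequences $\exp(-i\psi(\pm1/\bar\kappa))$, so their sums over $i$ tend to zero. Both thresholds are within $C\ell_i$ of $K\log(k/i)$, which proves (5). ∎

**Lemma A.2.** *Let $w=\pi v^m/(n-m)$, and let $X'$ be multinomial with parameters $(n,w)$. For large $K$, $\mathbb E|X'-nw|_N\ge c\sqrt K\,|\ell|_N$.*

*Proof.* Again take $\pi$ to be the identity. Let $Y$ count $\nu\sim\mathrm{Poi}(n)$ draws from $w$. The expected norm of a sum of centered i.i.d. vectors is nondecreasing and subadditive in the number of terms. Since $\mathbb E\lceil\nu/n\rceil\le2$ and $w\le2K\ell/n$,
$$\mathbb E|Y-nw|_N\le2\,\mathbb E|X'-nw|_N+\mathbb E|\nu-n|\,|w|_N\le2\,\mathbb E|X'-nw|_N+o(1)|\ell|_N .$$

Let $t\ge1$ be an integer and let $i\le k4^{-t}$. Then $Y_i$ is a sum of $t$ independent Poisson variables, each with mean at least $K-3$. By the central limit theorem, each exceeds its mean by $\sqrt K/2$ with probability at least $1/4$. So $\Pr(Y_i-nw_i\ge t\sqrt K/2)\ge4^{-t}$, independently over these $i$.

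A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence, with probability at least $1/2$, at least $\lfloor k16^{-t}\rfloor$ coordinates of $Y-nw$ are at least $t\sqrt K/2$. With $\ell'_i=\lfloor\log_{16}(k/i)\rfloor$, the $i$th largest absolute coordinate therefore has mean at least $\sqrt K\ell_i'/4$. Jensen's inequality gives $\mathbb E|Y-nw|_N\ge\sqrt K|\ell'|_N/4$.

Finally, $\ell\le4\cdot\mathbf 1+3\ell'$, and $\ell'\ge1$ on at least $k/17$ coordinates. So $|\mathbf 1|_N\le17|\ell'|_N$ and $|\ell|_N\le71|\ell'|_N$. ∎

### A.4 The Residual on One Edge

Fix $P=P_{e,s}$, and let $\bar w$ and $U$ be its normalized body and tag. Let $Z_1,Z_2,\dots$ be i.i.d. from $\bar w$, independent of $B$, and put $V_l=\sum_{t\le l}(\delta_{Z_t}-\bar w)$. We may take the body sample to be $Z_1,\dots,Z_{n-M}$. Then $P_n-P=\xi+\zeta$, where
$$\xi=\frac{V_{n-M}+(M-m)(U-\bar w)}{n},\qquad \zeta=\frac1n\,\iota_{a+j,j}\Big(B-\frac Mk\mathbf 1\Big)^{[s]}.$$
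Put $R_e=\big(\mathbb E\|V_n\|+\sqrt k\,\|U-\bar w\|\big)/n$.

**Lemma A.3.** *For large $K$, we have $\Pr(G)\ge1/3$ and*
$$(\mathbb E\|\xi\|^4)^{1/4}\le CR_e,\qquad \mathbb E[\|\xi\|^r\mathbf 1_G]\ge cR_e^r,\qquad \operatorname{avg}_eR_e^r\ge c\big(\sqrt K|\ell|_N/n\big)^r .$$

*Proof.* The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) states that independent centered vectors $Y_t$ in a normed space satisfy
$$\Big(\mathbb E\big\|\textstyle\sum_tY_t\big\|^4\Big)^{1/4}\le C\Big(\mathbb E\big\|\sum_tY_t\big\|+\big(\mathbb E\max_t\|Y_t\|^4\big)^{1/4}\Big).$$
Every atom $x$ of $\bar w$ has mass at least $1/n$. By symmetrization,
$$(1-e^{-1})\max_x\|\delta_x-\bar w\|\le\mathbb E\max_{t\le n}\|\delta_{Z_t}-\bar w\|\le2\,\mathbb E\|V_n\|.$$
Hence
$$(\mathbb E\|V_n\|^4)^{1/4}\le C\,\mathbb E\|V_n\|. \tag{6}$$
The first displayed bound of the lemma follows, since $\mathbb E\|V_l\|^4$ is nondecreasing in $l$ and $\mathbb E(M-m)^4\le Ck^2$.

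By Jensen's inequality, $n\,\mathbb E[\|\xi\|\mid M]\ge|M-m|\,\|U-\bar w\|$. The triangle inequality then gives $\mathbb E[\|V_{n-M}\|\mid M]\le2n\,\mathbb E[\|\xi\|\mid M]$. On $G_0$ we have $n-M\ge n/2$, so the left side is at least $\mathbb E\|V_n\|/2$. By the central limit theorem, $\Pr(G_0)\ge2/5$ and $\mathbb E[|M-m|\mathbf 1_{G_0}]\ge c\sqrt k$, uniformly in $m\in[k,2k]$. Thus $\mathbb E[\|\xi\|\mathbf 1_{G_0}]\ge cR_e$.

Lemma A.1 now gives $\Pr(G)\ge1/3$. Together with the Cauchy–Schwarz inequality, it allows us to replace $G_0$ by $G$ when $K$ is large. Jensen's inequality yields the second bound.

For the third, (6) and (4) give
$$\operatorname{avg}_e(nR_e)^r\ge c\operatorname{avg}_e\mathbb E\|V_n\|^r=c\,\mathbb EN\big((X'-nw)^{[0]}\big)^r\ge c\big(\tfrac12\mathbb E|X'-nw|_N\big)^r,$$
and Lemma A.2 applies. ∎

### A.5 Completing the Proof

A member with infinite penalty satisfies part 3 trivially, so assume that the penalty is finite on $\mathcal M_n$. Suppose, for a contradiction, that every $P\in\mathcal M_n$ minimizes the criterion over $\mathcal M_n$ with $P$-probability at least $1-\delta$. Here $\delta\le1/6$ is an absolute constant chosen below.

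Choose the state $s$ that maximizes $\operatorname{avg}_e\mathrm{pen}(P_{e,s})$, and draw counts from this state. On $G$, let $s'=(M,\pi')$, where $\pi'$ arranges $v^M$ in the same order as $X$. Off $G$, let $s'=s$. The state $s'$ does not depend on $e$. With $\Delta_e=\mathrm{pen}(P_{e,s'})-\mathrm{pen}(P_{e,s})$, the choice of $s$ gives
$$\operatorname{avg}_e\mathbb E\Delta_e\le0. \tag{7}$$

Fix $e$. Put $S=\|P_n-P_{e,s}\|$ and $D=\|P_n-P_{e,s'}\|$. On $G$,
$$P_n-P_{e,s'}=\frac1n\,\iota_{a,j}(X-\pi'v^M)^{[0]}+\zeta+\frac M{nk}\,\iota_{a+j,j}\big(\mathbf 1^{[s]}-\mathbf 1^{[s']}\big),$$
and each of the three terms has total mass zero. By (4), the monotonicity of $|\cdot|_N$ and the definition of $G$,
$$\operatorname{avg}_e\big(D^r+\|\zeta\|^r\big)\le C\big(L|\ell|_N/n\big)^r\quad\text{on }G. \tag{8}$$

Let $E$ be the event that $P_{e,s}$ is not a minimizer, so that $\Pr(E)\le\delta$. On $G\setminus E$ we have $\Delta_e\ge S^r-D^r$.

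We also need a bound on $E$. Since $\Pr(G\setminus E)\ge1/6$, there is an empirical measure $\mu$ at which $P_{e,s}$ is a minimizer and for which $S_0=\|\mu-P_{e,s}\|$ satisfies $S_0^r\le6\,\mathbb E[S^r\mathbf 1_G]$. Minimality at $\mu$ gives, for every outcome,
$$\Delta_e\ge-\|\mu-P_{e,s'}\|^r\ge-(S_0+S+D)^r\ge-3(S_0^r+S^r+D^r).$$
Combining the two bounds,
$$\Delta_e\ge\big(S^r-3D^r-4(S^r+S_0^r)\mathbf 1_E\big)\mathbf 1_G .$$

We have $\frac12\|\xi\|^r-\|\zeta\|^r\le S^r\le2\|\xi\|^r+2\|\zeta\|^r$. Also, $\mathbb E[\|\xi\|^r\mathbf 1_E]\le C\sqrt\delta R_e^r$ by the Cauchy–Schwarz inequality and Lemma A.3. Hence
$$\mathbb E\Delta_e\ge(c-C\sqrt\delta)R_e^r-C\,\mathbb E\big[(D^r+\|\zeta\|^r)\mathbf 1_G\big].$$
Fix $\delta$ so that $C\sqrt\delta\le c/2$. Averaging over edges and using (8) and Lemma A.3,
$$\operatorname{avg}_e\mathbb E\Delta_e\ge\big(cK^{r/2}-CK^{r/4}\big)\big(|\ell|_N/n\big)^r .$$
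For a large absolute $K$ this is positive for all $r\in[1,2]$, which contradicts (7). Part 3 follows for metrics.

For a pseudo-metric, apply this result to $\|\cdot\|_{\mathcal F}+\eta\,\mathrm{TV}$ and let $\eta\to0$. There are finitely many members and samples. So along a subsequence the member $P$, the set of bad samples and their competitors $Q$ are all fixed, and the weak inequality holds in the limit. The theorem follows with the constant $\min\{\delta,1/(2K)\}$. ∎

## Appendix B. Proof of Theorem 3.2

A nonnegative matrix of rank at most two is a sum of two nonnegative matrices of rank at most one (Cohen and Rothblum, 1993). So $\mathcal L$ consists of the $3\times3$ probability matrices with zero determinant.

Let $|\cdot|_\infty$ denote the largest absolute entry. Rescale the norm so that $\max\{|\xi|_\infty:\|\xi\|_{\mathcal F}\le1\}=1$. After permuting rows and columns, there is a zero-sum matrix $\rho$ with $\|\rho\|_{\mathcal F}=|\rho|_\infty=\rho_{11}=1$. Take
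$$P=\frac1{48}\begin{pmatrix}0&1&1\\1&21&11\\1&11&1\end{pmatrix},\qquad g(Q)=-\frac{48^2}{100}\det Q .$$
Then $g(P)=0$ and $\nabla g(P)=\Gamma=yy^\top$ with $y=(1,-0.1,0.1)^\top$. Thus $\Gamma_{11}=1$, and the other entries have absolute values summing to $0.44$.

Put $z=-\langle\Gamma,P_n-P\rangle$. Then $\sqrt n z$ converges in law to $N(0,\sigma^2)$ with $\sigma>0$. For large $n$, with probability at least $1/10$, we have $\sigma\le\sqrt nz\le2\sigma$ and $|P_n-P|_\infty\le n^{-2/5}$. On this event, uniformly over $|\xi|_\infty\le2z$,
$$g(P_n+\xi)=-z+\langle\Gamma,\xi\rangle+O(n^{-4/5}).$$

Since $\langle\Gamma,\rho\rangle\ge0.56$, there is $t\in(0,2z)$ with $g(P_n+t\rho)=0$. This matrix has positive entries, so it lies in $\mathcal L$. Every minimizer therefore satisfies $|\hat P-P_n|_\infty\le\|\hat P-P_n\|_{\mathcal F}\le2z$. As $(P_n)_{11}=0$,
$$0=g(\hat P)\le-z+\hat P_{11}+0.88z+O(n^{-4/5}).$$
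Hence $H^2(P,\hat P)\ge\hat P_{11}\ge z/10$ for $n\ge n_0$, where $n_0$ does not depend on the norm. The inequality $\mathrm{KL}\ge H^2$ is standard.

The minimum TV estimator has $H^2\le2\,\mathrm{TV}(P,\hat P)\le4\,\mathrm{TV}(P,P_n)$, whose mean is $O(n^{-1/2})$. For the MLE, both $H^2(P_n,\hat P)$ and $H^2(P_n,P)$ are at most $\mathrm{KL}(P_n\|P)\le\chi^2(P_n\|P)$, whose mean is at most $8/n$. ∎

## Appendix C. Proofs of Theorem 4.2 and Its Corollaries

Write $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and $A_\theta u=(u^\top s_\theta)P_\theta$. Define $\Pi_\theta\xi=\xi-A_\theta I_\theta^{-1}(\xi s_\theta)$, the residual that the linearized MLE leaves from a perturbation $\xi$.

**Lemma C.1.** *If $\hat\theta_n$ is efficient at $\theta$, then $\|\Pi_\theta\xi\|\le\|\xi\|$ for every finite sum $\xi=\sum_iA_{\theta_i}u_i$.*

*Proof.* Put $P=P_\theta$. First let $\xi=hP$ with $h$ bounded and $Ph=0$. Fix $t>0$, and for large $n$ let $P^\pm=(1\pm th/\sqrt n)P$. The laws $(P^+)^{\otimes n}$ are contiguous to $P^{\otimes n}$.

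Since $P=(P^++P^-)/2$, among $2n$ draws from $P$ at least $n$ come from $P^+$ with probability at least $1/2$. Removing symmetric summands decreases an expected norm. So, with independent random signs $\varepsilon_i$,
$$n\,\mathbb E_{P^+}\|P_n-P^+\|\le2\,\mathbb E_{P^+}\Big\|\sum_{i\le n}\varepsilon_i(\delta_{X_i}-P)\Big\|\le4\,\mathbb E_P\Big\|\sum_{i\le2n}\varepsilon_i(\delta_{X_i}-P)\Big\|\le C_\theta\sqrt n .$$
The last step uses the root-$n$ assumption, and $C_\theta$ does not depend on $t$. Under $P^+$, therefore, $\sqrt n\|P_n-P\|\le t\|\xi\|+4C_\theta$ with probability at least $3/4$.

Fix $f\in\mathcal F$. The map $\theta'\mapsto P_{\theta'}f$ has gradient $P(fs_\theta)$ at $\theta$. Indeed, its increment is $\int(\sqrt{p_{\theta'}}-\sqrt{p_\theta})f(\sqrt{p_{\theta'}}+\sqrt{p_\theta})$, and $f\sqrt{p_{\theta'}}\to f\sqrt{p_\theta}$ weakly in $L^2$ by the envelope condition. Efficiency then gives
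$$\sqrt n(P_n-P_{\hat\theta_n})f=\sqrt n(P_n-P)\tilde f+o_P(1),\qquad\tilde f=f-P(fs_\theta)^\top I_\theta^{-1}s_\theta .$$
By contiguity this also holds under $P^+$, where the right side is asymptotically normal with mean $t\,\xi\tilde f=t(\Pi_\theta\xi)f$. So $\sqrt n\|P_n-P_{\hat\theta_n}\|\ge t(\Pi_\theta\xi)f-1$ with probability at least $1/2-o(1)$.

The two events intersect with probability at least $1/4-o(1)$, and near-minimality persists under $P^+$. Hence $t(\Pi_\theta\xi)f\le t\|\xi\|+4C_\theta+2$. Divide by $t$, let $t\to\infty$, and take the supremum over $f$.

A general $\xi=\sum_iA_{\theta_i}u_i$ equals $hP$ with $Ph=0$ and $P\big(|h|(1+F+|s_\theta|)\big)<\infty$. Truncate and recenter $h$, and pass to the limit by dominated convergence. ∎

**Proof of Theorem 4.2.** The case $m=1$ is trivial, so let $m\ge2$. Put $C_{ij}=I_{\theta_i}^{-1}J(\theta_i,\theta_j)$, so that $C_{ii}=\mathrm{Id}$. On $(\mathbb R^p)^m$ define the seminorm $N(u)=\|\sum_iA_{\theta_i}u_i\|$. Let $\Lambda_i$ replace $u_i$ by $-\sum_{j\ne i}C_{ij}u_j$ and leave the other blocks unchanged. It acts on $\sum_jA_{\theta_j}u_j$ as $\Pi_{\theta_i}$, so by Lemma C.1 it does not increase $N$. Put $G=\Lambda_m\cdots\Lambda_1$.

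Suppose that $G$ has an eigenvalue of modulus greater than one. Then there is a nonzero real invariant subspace on which $G$ is invertible and $G^{-l}\to0$. For $u$ in this subspace, $N(u)\le N(G^{-l}u)\to0$. Hence $N(\Lambda_1u-u)=0$. This difference lies in a single block, where $N$ is a norm by Assumption 4.1, so $\Lambda_1u=u$. Repeating the argument gives $Gu=u$, a contradiction.

Let $C_-$ and $C_+$ be the strictly lower and strictly upper block triangular parts of $(C_{ij})$. Then $G=-(\mathrm{Id}+C_-)^{-1}C_+$, and
$$\det(z\,\mathrm{Id}-G)=\det\big(z(\mathrm{Id}+C_-)+C_+\big)=z^p\chi(z),$$
because the first block column of $C_+$ vanishes. The polynomial $\chi$ is monic with roots in the closed unit disc, so $|\chi(0)|\le1$.

Now $\chi(0)$ is the determinant of $C_+$ with its first block column replaced by that of $(C_{ij})$. The last block row of this matrix is $(C_{m1},0,\dots,0)$. The complementary minor is block triangular with diagonal blocks $C_{12},\dots,C_{m-1,m}$. So $|\chi(0)|=|\det C_{m1}|\prod_{i<m}|\det C_{i,i+1}|$, which proves (2). ∎

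**Proof of Corollary 4.3.** The score is $x\tanh(\theta x)-\theta$. Let $Z\sim N(0,1)$ and $\rho(y)=\tanh y+y/\cosh^2y$. Then
$$J(\theta,\theta')=\partial_{\theta'}P_{\theta'}s_\theta=\mathbb E\rho(\theta(\theta'+Z)).$$
The function $\rho$ is odd, bounded and Lipschitz, with $\rho'(0)=2$ and $\rho(\infty)=1$. As $a\downarrow0$ with $b$ fixed,
$$J(a,b)\sim2ab,\qquad I_a=J(a,a)\sim2a^2,\qquad J(b,a)\sim a\,\mathbb E[Z\rho(bZ)].$$
So $J(a,b)J(b,a)/(I_aI_b)\to b\,\mathbb E[Z\rho(bZ)]/I_b$. As $b\to\infty$, we have $I_b\to1$ and $\mathbb E[Z\rho(bZ)]\to\sqrt{2/\pi}$. Hence (2) fails for a cycle of length two. ∎

**Proof of Corollary 4.4.** Here $J(\theta,\theta')=\int s_\theta\nabla p_{\theta'}^\top$. Uniformly on compact sets,
$$\log\det\big(I_\theta^{-1}J(\theta,\theta+h)\big)=\sum_a\beta_ah_a+o(|h|),\qquad\beta_a=\operatorname{tr}\Big(I_\theta^{-1}\int s_\theta\,\partial_a\nabla p_\theta^\top\Big).$$
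Applying (2) to fine subdivisions of a closed polygon gives $\oint\sum_a\beta_a\,d\theta_a\le0$. Reversing the polygon gives equality, so $\beta$ is a gradient field. Differentiating $I_\theta=\int\nabla p_\theta\nabla p_\theta^\top/p_\theta$ gives $\partial_a\log\det I_\theta=2\beta_a-T_a$. So the $C^1$ field $T$ is also a gradient, which proves (3).

Both sides of (3) are continuous in the $C^2$ topology, which gives openness. For the last claim, place the point at $\theta=0$. Let $g\neq0$ be the residual of $s_1s_2$ after projection onto the span of $1$ and $s$ in $L^2(P_0)$. Replace $p_\theta$ by $p_\theta+\frac\eta2\theta_1^2gp_0$, which is a density for small $\eta$. At $\theta=0$, this leaves $I$, its first derivatives and $\partial_2T_1$ unchanged. It changes $\partial_1T_2$ by $2\eta P_0(gs_1s_2)=2\eta P_0g^2$. So (3) holds for at most one value of $\eta$. ∎

## Appendix D. Proof of Theorem 4.6

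Let $\Phi:\mathbb R^d\to\mathcal H$ be the Gaussian feature map, which is Lipschitz and has unit norm. Put $\mu(\xi)=\int\Phi\,d\xi$. The map $\mu$ is injective on finite signed measures, and $\|\mu(P-Q)\|_{\mathcal H}$ metrizes weak convergence (Sriperumbudur, 2016). With $\Sigma_S=k^{-1}\sum_{x\in S}\Phi(x)\otimes\Phi(x)$,
$$\|\xi\|:=\|\xi\|_{\mathcal F_\omega}=\sup_{k,S}\Big\{a_k|\xi\varphi_S|+\frac1{8k}\big\|(\mathrm{Id}+\gamma_k\Sigma_S)^{-1/2}\mu(\xi)\big\|_{\mathcal H}\Big\}. \tag{9}$$
We call $k$ the *level*. The function $\varphi_S$ takes values in $[0,1]$, equals one on $S$, and vanishes at sup-distance $2e^{-k}$ or more from $S$. It is a sum of at most $2^dk$ tents.

**Step 1: topology and rate.** Level one gives $\|\xi\|\ge\|\mu(\xi)\|_{\mathcal H}/12$. The functions of level $k$ share a Lipschitz constant and are bounded by $a_k+1/(8k)$, which tends to zero. So the IPM metrizes weak convergence.

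Let $M_k=\sup_S|(P_n-P)\varphi_S|$ at level $k$. Since $\sum_j\mathbb E((P_n-P)\chi_{k,j})^2\le1/n$, the Cauchy–Schwarz inequality gives $\mathbb EM_k\le(2^dk/n)^{1/2}$. The bounded differences inequality gives $\mathbb E(M_k-\mathbb EM_k)^4\le C/n^2$. Hence
$$\mathbb E\max_{k\le n}a_kM_k\le\omega_n\Big[(2^d/n)^{1/2}+\Big(\sum_k\frac{C}{k^2n^2}\Big)^{1/4}\Big]\le C_d\,a_n .$$
For $k>n$ we have $a_kM_k\le a_n$. Also $\mathbb E\|\mu(P_n-P)\|_{\mathcal H}\le n^{-1/2}$. This proves the rate.

**Step 2: localization.** Let $P=P_{\theta_0}$, $s=s_{\theta_0}$ and $I=I_{\theta_0}$. Define $Du=\mu((u^\top s)P)$, an injective map from $\mathbb R^p$ to $\mathcal H$. Step 1 gives $\|\mu(P_{\hat\theta_n}-P)\|_{\mathcal H}=O_P(a_n)$. So $\hat\theta_n$ is consistent by (b), and $\hat\theta_n-\theta_0=O_P(a_n)$ by (a).

**Step 3: the sample is the active set.** Let $\Sigma_n$ be $\Sigma_S$ for $S$ equal to the sample, and put
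$$L_n(\theta)=\big\|(\mathrm{Id}+\gamma_n\Sigma_n)^{-1/2}\mu(P_n-P_\theta)\big\|_{\mathcal H}.$$
Taking $S$ to be the sample in (9) and using (c), we get, for $\theta$ near $\theta_0$ and large $n$,
$$\|P_n-P_\theta\|\ge a_n+\frac{L_n(\theta)}{8n}-n^{-2}. \tag{10}$$
We claim that for any random $\theta_n=\theta_0+O_P(n^{-1/2})$, with probability tending to one,
$$\|P_n-P_{\theta_n}\|\le a_n+\frac{L_n(\theta_n)}{8n}+n^{-2}. \tag{11}$$

Put $\xi=P_n-P_{\theta_n}$ and $k_0=(\log n)^2$. With probability tending to one, $\|\mu(\xi)\|_{\mathcal H}\le a_n$, because $\omega_n\to\infty$. By (c), also with probability tending to one, the sample points are more than $4e^{-k_0}$ apart in sup-distance, and $P_{\theta_n}\varphi_S\le Cke^{-\alpha k}\le1/n$ at all levels $k\ge k_0$. We bound (9) level by level.

- *$k<k_0$.* By (c), $\sum_j\mathbb E((P_n-P)\chi_{k,j})^4\le Ce^{-\alpha k}n^{-2}+n^{-3}$. Hence $\sum_{k<k_0}\mathbb EM_k\le C\sum_{k<k_0}k(e^{-\alpha k/4}n^{-1/2}+n^{-3/4})=O(n^{-1/2})$. Since $\mathrm{TV}(P,P_{\theta_n})=O_P(n^{-1/2})$, these levels contribute $o_P(a_n)$.
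- *$k_0\le k<n$.* Each point of $S$ is within $2e^{-k}$ of at most one sample point, so $|\xi\varphi_S|\le k/n$. The contribution is at most $a_n\big(\sqrt{k/(k+1)}+1/(8k)\big)\le a_n$.
- *$k>n$.* The contribution is at most $a_n\big((n/(n+1))^{1/4}+1/(8(n+1))\big)\le a_n$.
- *$k=n$.* If $\varphi_S$ vanishes at a sample point, the contribution is at most $a_n(1-1/n+1/(8n))\le a_n$. Otherwise $S$ matches the sample bijectively within distance $2e^{-n}$, so $\|\Sigma_S-\Sigma_n\|_{\rm op}\le Ce^{-n}$. The contribution is then at most the right side of (11).

This proves (11). Together with (10), it gives
$$L_n(\hat\theta_n)\le L_n(\theta_n)+24/n \tag{12}$$
with probability tending to one.

**Step 4: the quadratic expansion.** Let $\Sigma=\mathbb E\Sigma_n$, $W_n=(\Sigma+\gamma_n^{-1}\mathrm{Id})^{-1}$ and $Z_n=\sqrt n\,\mu(P_n-P)$. We have $\|Z_n\|_{\mathcal H}=O_P(1)$ and $\|\Sigma_n-\Sigma\|_{\rm op}=O_P(n^{-1/2})$, and $\gamma_n$ is logarithmic. By (a), uniformly over $|u|\le(\log n)^2$,
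$$n\gamma_nL_n(\theta_0+u/\sqrt n)^2=\langle Z_n-Du,\,W_n(Z_n-Du)\rangle+o_P(1). \tag{13}$$

Let $\iota:\mathcal H\to L^2(P)$ be the inclusion. Then $\Sigma=\iota^*\iota$ and $Du=\iota^*(u^\top s)$. The operator $\mathcal K=\iota\iota^*$ is injective, because $\iota^*h=\mu(hP)$. Put $g_n=W_n\iota^*s\in\mathcal H^p$. By the spectral theorem,
$$\iota g_n=\mathcal K(\mathcal K+\gamma_n^{-1}\mathrm{Id})^{-1}s\to s\quad\text{in }L^2(P).$$
Therefore $D^*W_nD=P(sg_n^\top)\to I$ and $D^*W_nZ_n=\sqrt n(P_n-P)g_n=\sqrt nP_ns+o_P(1)$.

The quadratic in (13) is thus minimized at a point $u_n=I^{-1}\sqrt nP_ns+o_P(1)$. At $u$ it exceeds its minimum by $(u-u_n)^\top(I+o(1))(u-u_n)$. Apply (12) with $\theta_n=\theta_0+u_n/\sqrt n$. Since $L_n(\theta_n)=O_P(n^{-1/2})$, we get $n\gamma_nL_n(\hat\theta_n)^2\le n\gamma_nL_n(\theta_n)^2+o_P(1)$. By Step 2, expansion (13) applies to $\hat\theta_n$, and so $\sqrt n(\hat\theta_n-\theta_0)=u_n+o_P(1)$. ∎
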